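# A Short Proof of the Mean Field Approximation for Multi-Armed Bandit Games

Claude

*Autonomous unpublished manuscript*

In a multi-armed bandit game, the chance that an arm pays off depends on the fraction of agents who pull it. Gummadi, Johari, Schmit and Yu studied such games under the condition $\beta(1+L)<1$, where $\beta$ is an agent's survival probability and $L$ is the Lipschitz constant of the rewards. They showed that the mean field dynamics converge to a unique steady state, and that they approximate the system with $m$ agents uniformly over time.

We derive both theorems, under the same hypotheses, from one inequality for random measures. The proof needs no coupling, auxiliary population, truncation of the state space, or Vapnik–Chervonenkis theory. It also gives explicit error bounds: the expected error in the population profile is at most $m^{-1/2}/(1-\beta(1+L))$ at all times, whatever the number of arms.

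*Key words:* Multi-armed bandits; Mean field approximation; Nonlinear Markov chains

---

## 1. Introduction

When many agents run bandit algorithms on the same arms, each changes the rewards from which the others learn. Gummadi, Johari, Schmit and Yu [5] analyze this feedback by replacing the population with a deterministic flow of probability measures. Their Theorem 1 says that the flow is a contraction in total variation. Their Theorem 2, the approximation theorem, says that a large finite population stays close to the flow, in expectation and uniformly over time.

The second theorem ought to follow from the first: the finite system is the mean field system plus a small sampling error in each period, and a contraction keeps such errors from accumulating. The obstacle is that the sampling error is not small in total variation. If the type distribution has no atoms, the empirical measure is always at distance one from the mean field measure. The proof in [5] goes around this obstacle by coupling the agents to an auxiliary independent population. It controls that population with the Vapnik–Chervonenkis (VC) inequality, and compares the population profiles by further arguments using Chebyshev's inequality and tightness.

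We remove the obstacle by extending total variation to a distance $D$ between *random* measures. The argument has three steps.

1. *Contraction.* The mean field update shrinks the $D$-distance from a random measure to a deterministic one by the factor $\beta(1+L)$. When both measures are deterministic, this gives Theorem 1 of [5].

2. *Sampling.* One period of the finite system adds an error of at most $m^{-1/2}$ in $D$, because variances of independent variables add. A geometric series then bounds the error at all times.

3. *Passage to boxes.* Theorem 2 of [5] measures the error over boxes of types. Rounding each box to one fixed grid turns our bound into that statement.

Section 2 discusses earlier work, and Sections 3 and 4 set out the model. Section 5 proves uniqueness and convergence, and Section 6 proves the approximation theorem. The proofs of two elementary lemmas are in the appendix. No result of [5] is used.

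## 2. Related work

Two lines of research bear on this paper: the stability of mean field dynamics, and their approximation by particles.

The model and both theorems are from [5]. Later papers on large populations of bandit learners, such as [10, 11], treat different models. Theorem 1 also follows from Butkovsky's results on nonlinear Markov chains [2, Theorem 2.2 and (4.1)], with his parameters $\alpha=1-\beta$ and $\lambda=\beta L$. For deterministic measures our contraction estimate is the standard one, in which the kernel and the measure are changed one at a time (compare [9, Lemma 2.3]). We claim no novelty for that case.

The coupling in [5] is of the kind described by Sznitman [7]. The alternative of viewing a particle system as its limiting flow plus local sampling errors is developed by Del Moral [3] and Del Moral and Rio [4]. Budhiraja and Pal Majumder [1] and Vuckovic [9] obtain time-uniform results from contraction in the Wasserstein distance. That hypothesis is unavailable here: the rewards need only be measurable in the type, so the mean field map need not even be weakly continuous.

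Our distance places the supremum over test functions outside the expectation. This device, and the recursion that goes with it, come from particle filtering; the closest model for our argument is Rebeschini and van Handel [6, Section 1.1]. Their test functions are scalar, whereas ours take values in an infinite-dimensional simplex. This change controls all arms at once with no loss in the constant $\beta(1+L)$, and all states at once with no truncation. The grid in the last step is the bracketing argument from the classical proof of the Glivenko–Cantelli theorem [8, Chapter 19].

## 3. Model

We restate the finite agent system of [5] in kernel notation. For a measure $\mu$ and a Markov kernel $M$, write $\mu\varphi=\int\varphi\,d\mu$ and $M\varphi(x)=\int\varphi(y)M(x,dy)$, and define $\mu M$ by $(\mu M)\varphi=\mu(M\varphi)$. For a finite or infinite vector $v$, write $\|v\|=\sup_j|v_j|$.

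**States and types.** There are $m$ agents and $n$ arms. An agent has a state $z\in\mathbb Z_+^{2n}$, which counts her wins and losses on each arm, and a type $\theta\in[0,1]^n$. Let $X=\mathbb Z_+^{2n}\times[0,1]^n$, and let $\mathcal M$ be the set of Borel probability measures on $X$. We abbreviate $\mu(\{z\}\times B)$ to $\mu(z,B)$.

**Policies.** An agent in state $z$ pulls arm $i$ with probability $\sigma(z,i)$, where $\sigma$ is an arbitrary fixed policy. We record the chosen arm along with the state and type. Thus let $Y=X\times\{1,\dots,n\}$, and let $H$ be the kernel from $X$ to $Y$ that draws the arm:

$$H((z,\theta),\cdot)=\sum_{i=1}^n\sigma(z,i)\,\delta_{(z,\theta,i)}.$$

**Population profile.** A *profile* is a probability vector $f$ on the arms. For a probability measure $\eta$ on $Y$, the profile $p(\eta)$ is its marginal on the arms.

**Rewards.** Under profile $f$, a pull of arm $i$ by an agent of type $\theta$ wins with probability $Q(\theta(i),f(i))$, where $Q:[0,1]^2\to[0,1]$ is Borel. Let $w_i$ and $l_i$ be the unit vectors recording a win and a loss on arm $i$. The outcome of a pull is described by the following kernel from $Y$ to $X$:

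$$R_f((z,\theta,i),\cdot)=Q(\theta(i),f(i))\,\delta_{(z+w_i,\theta)}+\big(1-Q(\theta(i),f(i))\big)\,\delta_{(z+l_i,\theta)}.$$

**Regeneration.** In each period, with probability $1-\beta$, an agent restarts in state $0$ with a fresh type drawn from a distribution $W$. Write $\lambda=\delta_0\otimes W$.

**System dynamics.** The initial state–type pairs $x_0(1),\dots,x_0(m)$ are independent with law $\lambda$. At time $t$ the agents independently draw their arms, giving triples $y_t(k)\sim H(x_t(k),\cdot)$. Set

$$\mu_t^m=\frac1m\sum_{k=1}^m\delta_{x_t(k)},\qquad \eta_t^m=\frac1m\sum_{k=1}^m\delta_{y_t(k)},\qquad f_t^m=p(\eta_t^m).$$

Let $\mathcal F_t$ be generated by all triples up to time $t$. Given $\mathcal F_t$, the agents move independently according to

$$x_{t+1}(k)\sim(1-\beta)\lambda+\beta R_{f_t^m}(y_t(k),\cdot).\tag{1}$$

In (1), an agent is rewarded on the arm she pulled. The description in [5] can also be read as drawing the arm afresh once $f_t^m$ is known. Remark 1 shows that the same proof covers that reading.

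## 4. The mean field model and its steady states

Under a fixed profile $f$, an agent's state and type evolve by the kernel $K_f=(1-\beta)\lambda+\beta HR_f$, which is the kernel $\mathbb K$ of [5]. The mean field map is $\mathcal T_\sigma(\mu)=\mu K_{p(\mu H)}$. Equivalently,

$$\mathcal T_\sigma(\mu)=G(\mu H),\qquad\text{where}\quad G(\eta)=(1-\beta)\lambda+\beta\,\eta R_{p(\eta)}.\tag{2}$$

The mean field trajectory is given by $\mu_0=\lambda$ and $\mu_{t+1}=\mathcal T_\sigma(\mu_t)$, with profiles $f_t=p(\mu_tH)$. Since $H$ and $R_f$ leave the type unchanged, induction shows that *every $\mu_t$ has type marginal $W$.*

**Definition 1.** A *mean field steady state* (MFSS) is a pair $(\mu,f)$, with $\mu\in\mathcal M$, such that $\mu=\mu K_f$ and $f=p(\mu H)$.

Thus steady states correspond exactly to fixed points of $\mathcal T_\sigma$.

## 5. Uniqueness and convergence

Write $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. We extend this distance to random probability measures on any measurable space.

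**Definition 2.** A *test function* is a sequence $\varphi=(\varphi_1,\varphi_2,\dots)$ of nonrandom measurable functions with $\varphi_j\ge0$ and $\sum_j\varphi_j\le1$. For random probability measures $\eta$ and $\nu$, let

$$D(\eta,\nu)=\sup_\varphi\ \mathbb E\,\|\eta\varphi-\nu\varphi\|,$$

where the supremum is over test functions and integrals are taken coordinatewise.

The distance $D$ satisfies the triangle inequality and has three further properties.

**D1.** For any countable family of disjoint measurable sets $A_j$, we have $\mathbb E\sup_j|\eta(A_j)-\nu(A_j)|\le D(\eta,\nu)$. Indeed, their indicators form a test function.

**D2.** For a nonrandom Markov kernel $M$, we have $D(\eta M,\nu M)\le D(\eta,\nu)$. Indeed, $M\varphi$ is a test function whenever $\varphi$ is.

**D3.** If $\eta$ and $\nu$ are nonrandom, then $D(\eta,\nu)=d_{TV}(\eta,\nu)$. One inequality follows from D1, and the other holds because each $\varphi_j$ takes values in $[0,1]$.

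**Theorem 1** ([5, Theorem 1]). *Suppose that*

$$|Q(a,u)-Q(a,u')|\le L|u-u'|\quad\text{for all }a,u,u'\in[0,1],\tag{3}$$

*and that $\kappa:=\beta(1+L)<1$. Then, for every policy $\sigma$, the map $\mathcal T_\sigma$ is a $\kappa$-contraction of $(\mathcal M,d_{TV})$. There is a unique MFSS $(\mu^*,f^*)$, and $d_{TV}(\mathcal T_\sigma^t(\mu),\mu^*)\le\kappa^t$ for all $\mu\in\mathcal M$ and $t\ge0$.*

We prove the contraction with one argument allowed to be random, since this is what the next section needs.

**Lemma 1.** *Assume (3). If $\eta$ is a random and $\nu$ a nonrandom probability measure on $Y$, then*

$$D(G(\eta),G(\nu))\le\kappa\,D(\eta,\nu).$$

*Proof.* Put $g=p(\eta)$ and $f=p(\nu)$. For a test function $\varphi$ on $X$ and any $y=(z,\theta,i)$,

$$\|R_g\varphi(y)-R_f\varphi(y)\|=\big|Q(\theta(i),g(i))-Q(\theta(i),f(i))\big|\,\big\|\varphi(z+w_i,\theta)-\varphi(z+l_i,\theta)\big\|\le L\|g-f\|.\tag{4}$$

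The regeneration terms in (2) cancel. Hence, by the triangle inequality, then (4) and D2 for the nonrandom kernel $R_f$,

$$D(G(\eta),G(\nu))\le\beta D(\eta R_g,\eta R_f)+\beta D(\eta R_f,\nu R_f)\le\beta L\,\mathbb E\|g-f\|+\beta D(\eta,\nu).$$

Finally, $\mathbb E\|g-f\|\le D(\eta,\nu)$ by D1 for the sets $X\times\{i\}$. □

*Proof of Theorem 1.* For $\mu,\mu'\in\mathcal M$, Lemma 1 together with (2), D2 and D3 gives

$$d_{TV}(\mathcal T_\sigma(\mu),\mathcal T_\sigma(\mu'))\le\kappa\,D(\mu H,\mu'H)\le\kappa\,d_{TV}(\mu,\mu').$$

The space $(\mathcal M,d_{TV})$ is complete and has diameter one, so Banach's fixed point theorem gives the remaining claims. □

The last line of the proof of Lemma 1 explains why the test functions are vector valued. Let $\nu$ be uniform on $n$ points, and let $\eta$ be a point mass at a location drawn from $\nu$. Then $\max_i|\eta(i)-\nu(i)|=1-1/n$, while $\mathbb E|\eta h-\nu h|\le1/2$ for every $h$ with values in $[0,1]$. With scalar test functions, D1 would therefore fail for $n\ge3$.

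## 6. Approximation of the finite agent system

As in [5], the error of the approximation is measured by

$$\rho(\nu,\mu)=\sup_{z,\,B}|\nu(z,B)-\mu(z,B)|,$$

where $z$ ranges over $\mathbb Z_+^{2n}$ and $B$ over the boxes $\prod_i[a_i,b_i]\subseteq[0,1]^n$. Boxes with rational endpoints give the same supremum, so $\rho(\mu_t^m,\mu_t)$ is a random variable.

**Theorem 2** ([5, Theorem 2], with explicit bounds). *Under the hypotheses of Theorem 1,*

$$\lim_{m\to\infty}\ \sup_{t\ge0}\ \mathbb E[\rho(\mu_t^m,\mu_t)]=0.\tag{5}$$

*More precisely, for all integers $m\ge1$, $t\ge0$ and $r\ge2$,*

$$\mathbb E\|f_t^m-f_t\|\le\frac1{(1-\kappa)\sqrt m},\qquad \mathbb E[\rho(\mu_t^m,\mu_t)]\le\frac{(2r)^n}{(1-\kappa)\sqrt m}+\frac{2n}r.\tag{6}$$

*Proof.* We use two lemmas that do not involve the dynamics; both are proved in the appendix. The first bounds the sampling error.

**Lemma 2.** *Let $y(1),\dots,y(m)$ be random points of $Y$ that are conditionally independent given a $\sigma$-algebra $\mathcal F$. Let $\eta$ be their empirical measure, and $\bar\eta$ the average of their conditional laws. Then $D(\eta,\bar\eta)\le m^{-1/2}$.*

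The second replaces boxes by the cells of a grid.

**Lemma 3.** *For each integer $r\ge2$ there is a partition $\mathcal C$ of $[0,1]^n$ into at most $(2r)^n$ Borel cells, depending only on $W$ and $r$, with the following property. If $\nu,\mu\in\mathcal M$ and $\mu$ has type marginal $W$, then*

$$\rho(\nu,\mu)\le(2r)^n\sup_{z,\ C\in\mathcal C}|\nu(z,C)-\mu(z,C)|+\frac{2n}r.$$

Let $e_t=D(\eta_t^m,\mu_tH)$. The initial triples are independent with law $\mu_0H$, so $e_0\le m^{-1/2}$ by Lemma 2. Given $\mathcal F_t$, the triples $y_{t+1}(k)$ are independent, and by (1) the average of their laws is $G(\eta_t^m)H$. Also $\mu_{t+1}H=G(\mu_tH)H$. Therefore Lemma 2, D2 and Lemma 1 give

$$e_{t+1}\le D\big(\eta_{t+1}^m,\,G(\eta_t^m)H\big)+D\big(G(\eta_t^m)H,\,G(\mu_tH)H\big)\le\frac1{\sqrt m}+\kappa\,e_t.$$

By induction,

$$e_t\le\frac1{(1-\kappa)\sqrt m}\qquad\text{for all }t.$$

Applying D1 to the sets $X\times\{i\}$ gives the first bound in (6). Applying it to the countably many disjoint sets $\{z\}\times C\times\{1,\dots,n\}$ gives

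$$\mathbb E\sup_{z,\ C\in\mathcal C}|\mu_t^m(z,C)-\mu_t(z,C)|\le e_t.$$

Since $\mu_t$ has type marginal $W$, Lemma 3 now gives the second bound in (6). That bound does not depend on $t$, so letting $m\to\infty$ and then $r\to\infty$ proves (5). □

**Remark 1.** Suppose that, given $\mathcal F_t$, the agents instead move independently by $K_{f_t^m}(x_t(k),\cdot)$, so that the arm is drawn afresh. This is (1) with $R_f$ replaced by $R_f'((x,i),\cdot)=(HR_f)(x,\cdot)$. Make the same replacement in $G$. The identity $\mathcal T_\sigma(\mu)=G(\mu H)$ persists, because $HR'_f=HR_f$. The bound $L\|g-f\|$ in (4) persists by averaging over the arm. Lemma 1 and Theorem 2 therefore hold with the same proofs and constants.

## 7. Conclusion

Convergence to the steady state and approximation of the finite system both follow from Lemma 1, applied first to a deterministic measure and then to an empirical one. Combining the two theorems gives

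$$\mathbb E\|f_t^m-f^*\|\le\kappa^t+\frac1{(1-\kappa)\sqrt m}$$

for every policy, type distribution and number of arms.

The order $m^{-1/2}$ for the profile in (6) cannot be improved in general, since $mf_0^m(i)$ is binomial. For the metric $\rho$, choosing $r$ of order $m^{1/(2n+2)}$ gives the rate $O(m^{-1/(2n+2)})$. This exponent reflects our use of a single grid, and we do not claim that it is sharp. We have not revisited the results of [5] that dispense with the contraction condition, or its extension to heterogeneous policies.

## Appendix A: Proofs

### A.1. Lemma 2

Fix a test function $\varphi$, and note that $\bar\eta\varphi_j=\mathbb E[\eta\varphi_j\mid\mathcal F]$. Bounding a supremum of squares by their sum and using conditional independence,

$$\mathbb E\big[\|\eta\varphi-\bar\eta\varphi\|^2\mid\mathcal F\big]\le\sum_j\operatorname{Var}(\eta\varphi_j\mid\mathcal F)=\frac1{m^2}\sum_{k=1}^m\sum_j\operatorname{Var}\big(\varphi_j(y(k))\mid\mathcal F\big)\le\frac1m.$$

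The last step holds because $\sum_j\varphi_j^2\le1$. Now take expectations and apply the Cauchy–Schwarz inequality. □

### A.2. Lemma 3

For each coordinate $i$, cut $[0,1]$ at the quantiles

$$\min\{u\in[0,1]:W(\theta(i)\le u)\ge j/r\},\qquad j=1,\dots,r-1,$$

making each cut point a piece of its own. The other pieces are at most $r$ intervals $I$, each with $W(\theta(i)\in I)\le1/r$. Let $\mathcal C$ consist of the products of pieces, one from each coordinate. Then $|\mathcal C|\le(2r)^n$.

Given a box $B=\prod_i[a_i,b_i]$, let $B^-$ be the union of the cells contained in $B$, and $B^+$ the union of the cells that meet $B$. A cell in $B^+\setminus B^-$ has, for some $i$, an $i$th side that meets both $[a_i,b_i]$ and its complement. That side is not a single point, and it contains $a_i$ or $b_i$. Each coordinate has at most two such pieces, so $W(B^+\setminus B^-)\le2n/r$.

Since $B^-\subseteq B\subseteq B^+$ and $\mu$ has type marginal $W$, it follows that for every $z$,

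$$(\nu-\mu)(z,B^-)-\frac{2n}r\ \le\ (\nu-\mu)(z,B)\ \le\ (\nu-\mu)(z,B^+)+\frac{2n}r.$$

Each of $(\nu-\mu)(z,B^\pm)$ is a sum of at most $(2r)^n$ terms $(\nu-\mu)(z,C)$ with $C\in\mathcal C$, which proves the lemma. □

## References

[1] Budhiraja, A., A. Pal Majumder. 2014. Long time results for a weakly interacting particle system in discrete time. arXiv:1401.3423.

[2] Butkovsky, O. 2013. On ergodic properties of nonlinear Markov chains and stochastic McKean–Vlasov equations. arXiv:1311.6367.

[3] Del Moral, P. 2004. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer.

[4] Del Moral, P., E. Rio. 2011. Concentration inequalities for mean field particle models. *Annals of Applied Probability* **21**(3) 1017–1052.

[5] Gummadi, R., R. Johari, S. Schmit, J. Y. Yu. Mean field analysis of multi-armed bandit games. Working paper.

[6] Rebeschini, P., R. van Handel. 2015. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability* **25**(5) 2809–2866.

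[7] Sznitman, A.-S. 1991. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX–1989*. Springer, 165–251.

[8] van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

[9] Vuckovic, J. 2026. Propagation of chaos for nonlinear Markov chains. arXiv:2602.07537.

[10] Wang, X., R. Jia. 2021. Mean field equilibrium in multi-armed bandit game with continuous reward. *Proceedings of IJCAI*, 3118–3124.

[11] Yardim, B., S. Cayci, N. He. 2025. A variational inequality approach to independent learning in static mean-field games. arXiv:2502.00915.
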